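# Two Extra Values: The Exact Price of Unbiased Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed mean estimation relies on unbiased quantization, which is less accurate than the optimal biased (Lloyd–Max) quantization. We ask how many additional quantization values make up for this loss when the client and the server share randomness. We show that two always suffice: for every log-concave source and every $K\ge1$, an explicit unbiased protocol with $K+2$ messages has a smaller mean squared error than any biased quantizer with $K$ values. For the normal distribution, we also show that no unbiased protocol with $K+1$ messages achieves this, for any $K$. The optimal biased and unbiased errors therefore strictly interlace.

## 1 Introduction

In *Distributed Mean Estimation* (DME), $n$ clients send compressed $d$-dimensional vectors to a server that estimates their average. When the estimates are unbiased and independent, the error decays as $1/n$. The QUIC-FL algorithm [1] reduces this task to a scalar one. All clients apply the same random rotation, after which the coordinates are approximately normal. Each coordinate is then sent by a protocol that is unbiased for *every* input and has a small error *on average* over the source.

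The authors of [1] formulate the choice of this protocol as an optimization problem and approximate it with a numerical solver. Without the unbiasedness constraint, the solution is the Lloyd–Max quantizer [2, 3]. We ask what the constraint costs:

> *How many messages does an unbiased protocol need in order to match the best biased quantizer with $K$ values?*

With private randomness alone, the cost is a constant factor or worse. For the uniform distribution on $[0,1]$, stochastic quantization with $M$ values has error $1/(6(M-1)^2)$, while the biased optimum is $1/(12K^2)$. About $\sqrt2K$ values are thus needed. For an unbounded source, no finite number suffices.

Shared randomness helps. For the uniform distribution, subtractive dithering [4] matches the biased optimum with $K+1$ messages. However, it uses a uniform grid and does not adapt to the source.

For the normal distribution, Feng et al. [5] dither a non-uniform grid and remove the bias at the decoder. With $b$ bits, their error is at most $(\sqrt3\pi/2+o(1))4^{-b}$. This agrees with the biased optimum to first order, and corresponds to $o(K)$ additional values. Jiang, Gao and Cai [6] determine the unbiased optimum exactly, but only for two messages.

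In this work, we answer the question for every $K$. Let $D_K$ be the optimal biased error with $K$ values, and let $U_M$ be the optimal unbiased error with $M$ messages. We prove that $U_{K+2}<D_K$ for every log-concave source, including the truncated normal distributions of [1]. For the normal and Laplace distributions, we prove

$$U_{K+2}<D_K<U_{K+1}\qquad\text{for all }K\ge1 .$$

The lower bound covers all protocols, with any amount of shared and private randomness. In terms of bandwidth, unbiasedness costs $\log_2(1+2/K)$ bits. Table 1 summarizes the comparison.

| Method | Source | Range | Extra values that suffice | Extra values needed |
|---|---|---|---|---|
| Subtractive dithering [4] | uniform | all $K$ | $1$ | – |
| Feng et al. [5] | normal | $K\to\infty$ | $o(K)$ | – |
| Jiang et al. [6] | normal | $K=1$ | – | $2$ |
| **Theorem 3.4 (new)** | **every log-concave** | **all $K$** | **2** | – |
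| **Theorems 3.4 and 3.5 (new)** | **normal, Laplace** | **all $K$** | **2** | **2** |

*Table 1: The price of unbiasedness with shared randomness, as implied by each result.*

Our analysis also gives a DME guarantee. With one Randomized Hadamard Transform (RHT) and $b$ bits per coordinate, the normalized error is at most $\frac{\sqrt3\pi}{2(2^b-1)^2n}$ for every $b$ and all inputs, and no coordinate has to be sent exactly.

## 2 Preliminaries

**Notation.** We write $[t]_+=\max(t,0)$, and $\{t\}$ for the fractional part of $t$. Hats denote estimators. The source $Z$ has a log-concave density $f$, and $\mathcal I$ is the interior of its support. Its Panter–Dite constant [7] is
$$C_f=\tfrac1{12}\Big(\int f^{1/3}\Big)^3 .$$
For $\mathcal N(0,1)$, we have $C_f=\sqrt3\pi/2$.

**Problems and Metrics.** In an *$M$-message protocol*, a client with input $z$ sends a message $X\in\{0,\dots,M-1\}$, and the server outputs $\hat z=R(H,X)$, where $H$ is shared randomness. The protocol is *unbiased* if $\mathbb E[\hat z]=z$ for every $z\in\mathcal I$. Its Mean Squared Error (MSE) is $\mathbb E[(\hat Z-Z)^2]$.

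We let $U_M$ be the infimum of the MSE over unbiased $M$-message protocols. For a truncated normal source and $M=2^b$, this is the continuous problem of [1, Appendix D]. The biased optimum is
$$D_K=\min_{y_1,\dots,y_K}\mathbb E\big[\min_j(Z-y_j)^2\big].$$
For DME with inputs $\overline x_c$, the *NMSE* is the expected squared error of the estimated average, divided by $\frac1n\sum_c\|\overline x_c\|_2^2$.

**Randomness.** The variable $H$ is independent of the input and otherwise arbitrary. The message may depend on $z$, on $H$ and on private randomness. Our protocol uses a single $H\sim\mathcal U(0,1)$. A finitely supported $H$ cannot give unbiasedness on an unbounded interval, because the outputs would be bounded.

## 3 Unbiased Quantization with Two Extra Values

Section 3.1 sets up the comparison. Sections 3.2 and 3.3 present our two tools: a variance bound for companded dithering, and a lower bound for biased quantizers. We combine them in Section 3.4 and show in Section 3.5 that the result is tight. Section 3.6 applies the analysis to DME.

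### 3.1 Design Goals

The biased and unbiased errors both behave like $C_f/K^2$. One extra value changes this quantity by a relative $\Theta(1/K)$, which is about the contribution of a single quantization cell. We must therefore control both errors to within a fraction of one cell, uniformly in $f$ and $K$.

We work in coordinates in which a typical cell has unit length. For a real $N>0$, define
$$\rho=\frac{N f^{1/3}}{\int f^{1/3}},\qquad s(z)=\int_{-\infty}^z\rho,\qquad g=s^{-1}:(0,N)\to\mathcal I,\qquad v=\rho\circ g,\qquad w=g'=\frac1v .$$
Since $v'=(\ln\rho)'\circ g$, the function $v$ is concave, and so $w$ is convex.

The *cost* of a protocol is its squared error integrated against $\rho^3dz=v^2ds$. That is,
$$\text{cost}=\frac{N^3}{12C_f}\cdot\text{MSE},\qquad\text{so a cost of }\frac N{12}\text{ means an MSE of }\frac{C_f}{N^2}.\tag{1}$$

To describe the two tails, let $v_-(x)=v(x)$ and $v_+(x)=v(N-x)$, and set
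$$\chi_\pm(x)=\frac{x\,v_\pm'(x)}{v_\pm(x)} .$$
Concavity gives $\chi_\pm\le1$. Equality holds on an exponential tail.

### 3.2 Unbiased companded dithering

Let $N=M-1\ge1$. The client sends $X=\lceil s(z)-H\rceil\in\{0,\dots,N\}$, so $X+H$ is uniform on $[s(z),s(z)+1)$. The server outputs $r(X+H)$ for a function $r$ that we now define.

Extend $v$ continuously to $[0,N]$, and let $s_0$ be a maximizer. Since $v(s_0)>0$, both $g(s_0)$ and $w_0=w(s_0)$ are finite. Define $r$ on $(0,N+1)$ by
$$r(u)=g(s_0)+w_0\big(u-s_0-\tfrac12\big)\ \text{ on }[s_0,s_0+1],\qquad r(u+1)=r(u)+w(u)\ \text{ for }u\in(0,N).\tag{2}$$
The functions $\int_s^{s+1}r$ and $g(s)$ have the same derivative and agree at $s_0$. They are thus equal, and the protocol is unbiased.

For the normal distribution, this encoder and the idea of a decoder whose moving average is $g$ are due to Feng et al. [5]. Our contribution is the following non-asymptotic bound, proved in Appendix A. Let
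$$\omega(x)=\tfrac43\big(\tfrac13-\tfrac x2+\tfrac{x^2}5\big),$$
which is positive and decreasing on $[0,1]$.

**Lemma 3.1.** *The protocol's cost is $(N-\gamma_+-\gamma_-)/12$, for numbers $\gamma_\pm$ that satisfy*
$$\gamma_\pm\ \ge\ \int_0^1[\chi_\pm(x)]_+^3\,\omega(x)\,dx .$$

Thus, the MSE never exceeds $C_f/N^2$, and each nearly exponential tail yields a definite saving.

### 3.3 Gaps and tails of a biased quantizer

The $K$ values of a quantizer split the line into $K-1$ gaps and two tails. These $K+1$ pieces explain the choice $N=K+1$, that is, $M=K+2$.

If the density is flat, a gap of length $\ell$ in the $s$-coordinate costs $\ell^3/12\ge(3\ell-2)/12$. On a sloped density a gap can cost less. In Appendix B, we show that these deficits telescope. Let
$$\Psi(x)=\min\Big\{\frac16,\frac1{50x}\Big\}.$$

**Lemma 3.2.** *Let $N>0$ be real, let $y_1\le\dots\le y_k$ lie in $\mathcal I$, and set $x_-=s(y_1)$ and $x_+=N-s(y_k)$. Then*
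$$12\int_{y_1}^{y_k}\rho^3\min_j(z-y_j)^2dz\ \ge\ 3(N-x_--x_+)-2(k-1)-\Psi(x_-)-\Psi(x_+).$$

The costs of the tails are
$$\Lambda_+(y)=\int_y^\infty\rho^3(z-y)^2dz,\qquad \Lambda_-(y)=\int_{-\infty}^y\rho^3(z-y)^2dz .$$
A tail can also have a deficit, but only when it is nearly exponential. This is exactly when Lemma 3.1 provides a saving. In Appendix C, we show that the saving pays for both the tail and the gaps.

**Lemma 3.3.** *Let $N\ge1$ be an integer, let $y\in\mathcal I$, and set $x_-=s(y)$ and $x_+=N-s(y)$. Then*
$$12\Lambda_\pm(y)+\gamma_\pm\ >\ 3x_\pm-2+\Psi(x_\pm).$$

### 3.4 Putting it all together

> **Algorithm 1** (density $f$, $M\ge2$ messages, shared $H\sim\mathcal U(0,1)$)
>
> **Client:**
> 1. $s\leftarrow(M-1)\int_{-\infty}^zf^{1/3}\big/\int f^{1/3}$
> 2. Send $X=\lceil s-H\rceil$
>
> **Server:**
>
> 3. Output $\hat z=r(X+H)$, with $r$ given by (2)

**Theorem 3.4.** *For every log-concave density and every $M\ge2$, Algorithm 1 is unbiased and its MSE is at most $C_f/(M-1)^2$. For every $K\ge1$, its MSE with $M=K+2$ is strictly smaller than $D_K$. In particular, $U_{K+2}<D_K$.*

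*Proof.* The first statement follows from Section 3.2 and (1).

For the second, let $N=K+1$ and take an optimal biased quantizer $y_1<\dots<y_K$. Its values are the centroids of their cells, so they lie in $\mathcal I$. Add Lemma 3.2 to Lemma 3.3, applied to the left tail at $y_1$ and to the right tail at $y_K$. This gives
$$12\cdot(\text{biased cost})+\gamma_++\gamma_-\ >\ 3N-2(K+1)=N .$$
By Lemma 3.1, the biased cost exceeds the cost of Algorithm 1. ∎

The theorem also has a consequence for ordinary quantization. For every log-concave $Z$ and every square-integrable $Y$,
$$D_{K+2}(Y)<D_K(Z)+W_2(Y,Z)^2,$$
where $W_2$ is the Wasserstein distance. To see this, couple $Y$ and $Z$ optimally and run Algorithm 1 on $Z$ with an independent $H$. Unbiasedness gives $\mathbb E(Y-\hat Z)^2=\mathbb E(Y-Z)^2+\mathbb E(Z-\hat Z)^2$. Given $H$, the estimate takes at most $K+2$ values.

### 3.5 One extra value is not enough

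**Theorem 3.5.** *For the normal and Laplace distributions and every $K\ge1$,*
$$U_{K+1}>\max\Big\{D_K,\ \frac{C_f}{(K+2/3)^2}\Big\}.$$

The proof, in Appendix D, has three steps. We first reduce arbitrary protocols to protocols with random thresholds. We then prove a comparison principle which shows that, relative to $C_f$, the Laplace source is no harder than the normal source. Finally, we give an explicit dual certificate for the Laplace source.

For both sources, $K+2$ is therefore the *smallest* number of messages with which an unbiased protocol matches $D_K$. For $\mathcal N(0,1)$ and all $M\ge2$, we also obtain
$$\frac{\sqrt3\pi}{2(M-1/3)^2}<U_M\le\frac{\sqrt3\pi}{2(M-1)^2}.\tag{3}$$

### 3.6 Optimizations

To use Algorithm 1 for DME, we follow the structure of QUIC-FL. Let $d$ be a power of two. All clients apply the same RHT, scale the result to norm $\sqrt d$, and send their original norm. Client $c$ encodes all its coordinates by Algorithm 1 with $f=\mathcal N(0,1)$, $M=2^b$, and its own independent $H_c$. The server averages the rescaled estimates and inverts the transform once. For constant $b$, encoding takes $O(d\log d)$ real operations and decoding takes $O(nd+d\log d)$.

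After an RHT the coordinates need not be close to normal, so we want a variance bound for each input value. We obtain one by adding a periodic term to the decoder. With $N=2^b-1$, $w_0=\sqrt{6\pi}/N$ and $B_3(t)=t(t-\frac12)(t-1)$, let
$$r^\star(u)=r(u)+\frac{w_0^3}{18}\,B_3\big(\{u-N/2\}\big).$$

**Theorem 3.6.** *With the decoder $r^\star$, Algorithm 1 is unbiased and satisfies*
$$\mathbb E[(\hat z-z)^2]\le\frac{\pi\,e^{z^2/3}}{2(2^b-1)^2}\qquad\text{for all }z\in\mathbb R\text{ and }b\ge1 .$$
*For all input vectors, the resulting DME algorithm is unbiased and has*
$$\mathit{NMSE}\le\frac{\sqrt3\pi}{2(2^b-1)^2\,n}.$$

The proof is in Appendix E. It replaces the $o(1)$ term of [5] with an explicit bound at every bit budget.

## 4 Evaluation

We evaluate our bounds for $\mathcal N(0,1)$; we report no experiments. In Table 2, the biased errors are the values tabulated by Max [3].

| $b$ | $M$ | $D_M$ | $D_{M-1}$ | Lower bound in (3) | Upper bound in (3) | $D_{M-2}$ |
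|---|---|---|---|---|---|---|
| 2 | 4 | 0.1175 | 0.1902 | 0.2023 | 0.3024 | 0.3634 |
| 3 | 8 | 0.0345 | 0.0440 | 0.0462 | 0.0556 | 0.0580 |
| 4 | 16 | 0.0095 | 0.0107 | 0.0110 | 0.0121 | 0.0122 |

*Table 2: The unbiased optimum $U_M$ lies between $D_{M-1}$ and $D_{M-2}$.*

Table 3 compares worst-case guarantees with a single RHT.

| Bound on $n\cdot\mathit{NMSE}$ | $b=1$ | $b=2$ | $b=3$ | $b=4$ | Expected fraction sent exactly |
|---|---|---|---|---|---|
| QUIC-FL [1] | 4.831 | 0.692 | 0.131 | 0.0272 | at most $3.2\cdot2^{-9}$ |
| Theorem 3.6 | 2.721 | 0.303 | 0.0556 | 0.0121 | $0$ |

*Table 3: Guarantees for arbitrary input vectors.*

With two RHTs, QUIC-FL attains $1.520$, $0.223$, $0.044$ and $0.0098$, up to $O(d^{-1/2})$ [8]. This is consistent with (3), since QUIC-FL spends additional bits on its largest coordinates.

## 5 Related Works

**Dithering.** Subtractive dithering goes back to Roberts [4]. Ziv [9] showed that, with entropy coding, it is within a constant number of *bits* of the optimum. Our result concerns fixed-length messages and a constant number of *values*. Akyol and Rose [10] dither in the companded domain and consider errors that are uncorrelated with the source, which is weaker than unbiasedness at every input. The construction closest to ours is that of Feng et al. [5], also used by Lin, Mirrokni and Woodruff [11]. Both analyze it for the normal compander as $b\to\infty$.

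**Optimal unbiased quantization.** Without shared randomness, the problem is known as dual quantization; see Jourdain and Pagès [12] for log-concave sources. Ben Basat, Mitzenmacher and Vargaftik [13] study one-bit protocols with shared randomness under worst-case error. We use the one-bit optimum of [6] for the case $K=1$ of Theorem 3.5, and the square-root term in our certificate has the same form as their dual witness.

The threshold structure in Lemma D.1 was observed in solver outputs in [1]. Its proof is the argument behind the shadow of a point mass in martingale transport [14]. Lemma D.2 uses the classical ground-state substitution of Sturm–Liouville theory. The exact value of $U_M$ for $M\ge3$ remains open.

## A Analysis of Companded Dithering

In this appendix, we prove Lemma 3.1. The variance at the input $g(s)$ is $V(s)=\int_s^{s+1}r^2-g(s)^2$. Define
$$\gamma_+=\int_{s_0}^Nv^2(w^2-12V)\,ds,\qquad\gamma_-=\int_0^{s_0}v^2(w^2-12V)\,ds .$$
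Since $vw=1$, the cost is $(N-\gamma_+-\gamma_-)/12$. The construction is symmetric under reflection, so we only treat $\gamma_+$. If $s_0=N$, then $\gamma_+=0$ and $\chi_+\le0$, and the claim holds. Assume $s_0<N$.

**A formula for the variance.** On $[s_0,N)$, the function $w$ is convex and nondecreasing. Let $\lambda$ be the positive measure on $[s_0,N)$ with $\lambda([s_0,u])=w'(u+)$. By (2), on $[s_0,N+1)$ the decoder is an affine function plus
$$\sum_{k\ge1}\big(w(u-k)-w_0\big)\mathbf 1[u-k\ge s_0].$$
Hence $r''$ is the sum of the translates of $\lambda$ by $1,2,\dots$.

Let $\beta(t)=\{t\}(1-\{t\})$. By the error formula for the trapezoid rule,
$$V'(s)=w(s)\big(r(s)+r(s+1)-2g(s)\big)=w(s)\int_{[s_0,s]}\beta(s-u)\,d\lambda(u).\tag{4}$$
The function $\beta^2$ is twice continuously differentiable, and $(\beta^2)''=2-12\beta$. Also, $V(s_0)=w_0^2/12$. Therefore $w^2-12V$ vanishes at $s_0$, and
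$$(w^2-12V)'(t)=w(t)\int_{[s_0,t]}(\beta^2)''(t-u)\,d\lambda(u).\tag{5}$$
With $T(t)=\int_t^Nv^2$, Fubini's theorem gives
$$\gamma_+=\int d\lambda(u)\int_u^NT(t)\,w(t)\,(\beta^2)''(t-u)\,dt .$$
The integral converges absolutely, because $|(\beta^2)''|\le2$ and $\int_{s_0}^N2Tww'=\int_{s_0}^Nv^2(w^2-w_0^2)\le N$.

**Positivity.** Let $m=-(Tw)'=v-Tw'$. Since $v'+v^2w'=0$, we have $dm=-T\,dw'\le0$. By concavity,
$$T(t)|v'(t)|\le\int_t^Nv^2|v'|\le v(t)^3/3,$$
and so $m\ge\frac23v$. Thus $m(t)=\lambda^*((t,N])$ almost everywhere, for a positive measure $\lambda^*$ on $(s_0,N]$.

The function $Tw$ tends to $0$ at $N$, and $\beta^2$ and its derivative vanish at $0$. Integrating by parts twice yields
$$\gamma_+=\iint_{u<t}\beta(t-u)^2\,d\lambda(u)\,d\lambda^*(t).$$

**A lower bound.** As $v$ is concave, $d\lambda\ge k(u)\,du$, where $k=2v'^2/v^3$ on $(s_0,N)$ and $k=0$ to the left of $s_0$. The function $k$ is nondecreasing. Hence
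$$t\mapsto\int_{u<t}\beta(t-u)^2k(u)\,du=\int_0^\infty\beta(x)^2k(t-x)\,dx$$
is nondecreasing and vanishes at $s_0$.

We have $\lambda^*((t,N])\ge\frac23v(t)\ge\frac23\int_t^N|v'|$. Replacing $d\lambda^*(t)$ by $\frac23|v'(t)|\,dt$ can therefore only decrease the integral of this function. Using $|v'(t)|\ge|v'(u)|$ for $t>u$, we obtain
$$\gamma_+\ \ge\ \frac43\int_{s_0}^N\frac{|v'(u)|^3}{v(u)^3}\Big(\int_0^{N-u}\beta^2\Big)du=\int_0^N[\chi_+(x)]_+^3\,\frac4{3x^3}\Big(\int_0^x\beta^2\Big)dx .$$
For $x\le1$, the weight $\frac4{3x^3}\int_0^x\beta^2$ equals $\omega(x)$. This proves the lemma. ∎

## B Analysis of the Gaps

In this appendix, we prove Lemma 3.2. Here and in Appendix C, we use
$$\max_{x\ge0}\,(3x-2-\kappa x^3)=2(\kappa^{-1/2}-1).\tag{6}$$

Consider a gap $[y,y']\subset\mathcal I$. Let $\ell=\int_y^{y'}\rho$ and $\operatorname{dist}(z)=\min(z-y,y'-z)$. The gap's *deficit* is
$$\delta=3\ell-2-12\int_y^{y'}\rho^3\operatorname{dist}^2 .$$
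We show that
$$\delta\le\Psi(x)-\Psi(x+\ell)\quad\text{for }x=N-s(y')\text{ or for }x=s(y).\tag{7}$$
Since $\Psi$ is positive and nonincreasing, the gaps of the first kind have total deficit at most $\Psi(x_+)$. Those of the second kind have total deficit at most $\Psi(x_-)$. So (7) implies the lemma. It is trivial if $\delta\le0$, so assume $\delta>0$; in particular, $y<y'$.

**Reduction to an exponential.** For $\tau\in\mathbb R$, let $\rho_\tau$ be the multiple of $e^{\tau z}$ whose integral over the gap is $\ell$. We claim that, for some $\tau$,
$$\int_y^{y'}\rho^3\operatorname{dist}^2\ge\int_y^{y'}\rho_\tau^3\operatorname{dist}^2\qquad\text{and}\qquad\rho\le\rho_\tau\text{ outside }[y,y'].\tag{8}$$
If $\rho$ is exponential on the gap, this follows from log-concavity.

Otherwise, for every $\tau$, the concave function $\ln\rho-\ln\rho_\tau$ takes both signs on the gap. It is positive on a proper subinterval with endpoints $p_\tau<q_\tau$, and negative on the rest of the gap outside $[p_\tau,q_\tau]$. Consequently, the endpoints depend continuously on $\tau$.

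Let $W_\tau=\rho_\tau^2\operatorname{dist}^2$. This function is log-concave on the gap and vanishes only at its ends. For large $\tau$ we have $p_\tau=y$, so $W_\tau(p_\tau)<W_\tau(q_\tau)$. For very negative $\tau$ the inequality is reversed. Choose $\tau$ with equality.

Both endpoints are then interior zeros of $\ln\rho-\ln\rho_\tau$, which gives the second part of (8). Also, $W_\tau-W_\tau(p_\tau)$ is nonnegative on $[p_\tau,q_\tau]$ and nonpositive on the rest of the gap. By convexity of the cube, and since $\rho-\rho_\tau$ integrates to zero,
$$\int_y^{y'}(\rho^3-\rho_\tau^3)\operatorname{dist}^2\ge3\int_y^{y'}\big(W_\tau-W_\tau(p_\tau)\big)(\rho-\rho_\tau)\ge0 .$$

**The exponential case.** If $\tau=0$, then $\delta\le3\ell-2-\ell^3\le0$. So, by reflection, assume $\tau<0$, and let $x=N-s(y')$. Rescaling $\rho(z)$ to $c\rho(cz)$ preserves costs and $s$-lengths, so we may take $\tau=-1$.

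Let $B=\rho_\tau(y')$ and $A=\rho_\tau(y)=B+\ell$. By (8), $B=\int_{y'}^\infty\rho_\tau\ge x$. Put $\zeta=\ell/(2\sqrt{AB})$, so that $y'-y=2\operatorname{arsinh}\zeta$. Two integrations by parts give
$$12\int_y^{y'}\rho_\tau^3\operatorname{dist}^2=\frac83\Big(\frac{A^3-B^3}3-(y'-y)(AB)^{3/2}\Big)=\ell^3\Big(\frac89+\frac23\cdot\frac{\zeta-\operatorname{arsinh}\zeta}{\zeta^3}\Big).$$
We have $\zeta-\operatorname{arsinh}\zeta\ge\max\{0,\ \zeta^3/6-3\zeta^5/40\}$. The last display is therefore at least $\kappa\ell^3$, where
$$\kappa=\max\Big\{\frac89,\ 1-\frac\ell{80}\Big(\frac1x-\frac1{x+\ell}\Big)\Big\}.$$

As $\delta>0$, we have $3\ell-2>\frac89\ell^3$, which forces $0.8<\ell<1.3$. By (6) and convexity on $[\frac89,1]$,
$$\delta\le2(\kappa^{-1/2}-1)\le1.1\,(1-\kappa)\le\min\Big\{0.123,\ \frac1{50}\Big(\frac1x-\frac1{x+\ell}\Big)\Big\}.$$
If $\Psi(x)=1/(50x)$, this is (7). Otherwise, $\Psi(x)-\Psi(x+\ell)\ge\frac16-\frac1{40}>0.123$, and (7) holds again. ∎

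## C Analysis of the Tails

In this appendix, we prove Lemma 3.3. By symmetry, we treat the right tail, and write $x=x_+$ and $\chi=\chi_+$.

**The cost of a tail.** Changing variables,
$$\Lambda_+(y)=\int_0^x\Big(\int_t^x\frac{v_+(t)}{v_+(u)}\,du\Big)^2dt .$$
For $t<u$, we have
$$\frac{v_+(t)}{v_+(u)}=\frac tu\exp\Big(\int_t^u\frac{1-\chi(a)}a\,da\Big)\ge\frac tu\Big(1+\int_t^u\frac{1-\chi(a)}a\,da\Big).$$
The inner integral is thus at least $t\ln\frac xt+t\int_t^x\frac{1-\chi(a)}a\ln\frac xa\,da$, and both terms are nonnegative. We square, drop the square of the second term, and use $\int_0^at^2\ln\frac xt\,dt=\frac{a^3}3(\ln\frac xa+\frac13)$. This gives
$$12\Lambda_+(y)\ge\frac89x^3+\int_0^x(1-\chi(a))\,8a^2\ln\frac xa\Big(\ln\frac xa+\frac13\Big)da .$$

Let $\xi=\min(1,x)$ and $\alpha(t)=8t^2\ln\frac1t\,(\ln\frac1t+\frac13)$. Restrict this integral, and the one in Lemma 3.1, to $(0,\xi)$, and substitute $a=\xi t$. Since $x\ge\xi$ and $\omega(\xi t)\ge\xi^2\omega(t)$,
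$$12\Lambda_+(y)+\gamma_+\ge\frac89x^3+\xi^3\int_0^1\Big(\alpha(t)\big(1-\chi(\xi t)\big)+\omega(t)[\chi(\xi t)]_+^3\Big)dt.\tag{9}$$

**The two terms cannot both be small.** Let $q(t)=\min(1,5t)$. We claim that $\alpha\ge3q^2\omega$ on $(0,0.9]$.

- At $t=0.2$, we have $\alpha>1>0.97>3\omega$. At $t=0.9$, we have $\alpha>0.29>0.19>3\omega$.
- The function $\sqrt\alpha$ is concave, being a geometric mean of concave functions. The function $\sqrt\omega$ is convex, being the square root of a quadratic with no real roots. This gives the claim on $[0.2,0.9]$.
- On $(0,0.2]$, the claim reads $8\ln\frac1t\,(\ln\frac1t+\frac13)\ge75\omega(t)$. The left side has derivative below $-140$, and the right side has derivative at least $-50$. So the claim follows from the case $t=0.2$.

The tangent inequality $[\chi]_+^3\ge3q^2\chi-2q^3$ and the bound $\chi\le1$ now show that the integrand in (9) is at least $\omega\cdot(3q^2-2q^3)$ on $(0,0.9]$. It is nonnegative elsewhere. We have $\int_0^1\omega=0.2$ and $\int_0^{0.2}(1-3q^2+2q^3)=0.1$. The integral in (9) is thus at least
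$$0.2-0.1\,\omega(0)-0.1\,\omega(0.9)>0.149 .$$

**Conclusion.** It remains to check that $\frac89x^3+0.149\,\xi^3>3x-2+\Psi(x)$.

- If $x\le0.6$, the right side is negative.
- If $0.6\le x\le1$, then (6) gives $3x-2-(\frac89+0.149)x^3<-0.036$, while $\Psi(x)\le\frac1{30}$.
- If $x\ge1$, then (6) gives $3x-2-\frac89x^3<0.122$, while $\Psi(x)\le0.02$. ∎

## D Proof of the Lower Bound

In this appendix, we prove Theorem 3.5. Both sources have $\mathcal I=\mathbb R$, and the claim is invariant under affine changes of the source.

For $K=1$, we use [6, Theorem 1]: for a source with distribution function $F$ and finite variance, the optimal MSE of a one-bit protocol that is unbiased on $\mathbb R$ is $\big(\int\sqrt{F(1-F)}\big)^2-\operatorname{Var}Z$, provided the integral is finite.

- For $\mathcal N(0,1)$, this is $1.607\ldots$, while $D_1=1$ and $C_f/(5/3)^2<1$.
- For the density $\frac12e^{-|z|}$, it is $(1+\pi/2)^2-2>4.6$, while $D_1=2$ and $C_f/(5/3)^2=3.24$.

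From now on, $K\ge2$ and $N=K+\frac23$. By (1), it suffices to show that some biased quantizer with $K$ values costs at most $N/12$, and that every unbiased protocol with $K+1$ messages costs at least $N/12+0.003$.

### D.1 Threshold protocols

A *threshold protocol* has a nondecreasing, locally absolutely continuous surjection $\theta:(0,K)\to\mathbb R$. Given $H=h\sim\mathcal U(0,1)$, it uses thresholds $\theta_j=\theta(j+h)$ for $0\le j<K$. Its values $r_0\le\dots\le r_K$ depend on $h$ and satisfy $r_{j+1}-r_j=\theta'(j+h)$. Its output is
$$\hat z=r_0+\sum_j(r_{j+1}-r_j)\mathbf 1[z>\theta_j].$$
By a change of variables, every integrable $\varphi$ satisfies
$$\mathbb E\sum_j\varphi(\theta_j)(r_{j+1}-r_j)=\int_{\mathbb R}\varphi.\tag{10}$$

**Lemma D.1.** *For every $(K+1)$-message protocol that is unbiased on $\mathbb R$, there is an unbiased threshold protocol whose variance is no larger at any input.*

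*Proof.* Let $\nu$ be the sum of the laws of $R(H,0),\dots,R(H,K)$. Let $r$ be a nondecreasing function on $(0,K+1)$ that maps Lebesgue measure to $\nu$. For each input $z$, the law of $\hat z$ is at most $\nu$. Hence $\hat z$ is distributed as $r(Y_z)$, where $Y_z$ has a density $p_z\le1$.

In particular, $z-r(K)\le\int_K^{K+1}(r-r(K))$ for every $z$, so $\int_K^{K+1}r=\infty$. Similarly, $\int_0^1r=-\infty$. Therefore $\theta(t)=\int_t^{t+1}r$ and $r_j=r(j+h)$ define a threshold protocol. If $t$ is the smallest solution of $\theta(t)=z$, its output is $r$ evaluated at a uniform point of $[t,t+1]$. It is thus unbiased.

The function $(r-r(t))(r-r(t+1))$ is nonpositive on $[t,t+1]$ and nonnegative elsewhere. The same holds for $p_z-\mathbf 1_{[t,t+1]}$, so their product has a nonnegative integral. The two output laws have equal masses and equal means. This integral is therefore the difference of their variances. ∎

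### D.2 Comparing sources

For a positive concave function $v$, define the positive measure $Q_v=v\cdot(1/v)''$.

**Lemma D.2.** *Let $v_1,v_2$ be positive and concave on a bounded open interval $J$, with $Q_{v_1}\le Q_{v_2}$. Let $\mu$ be a finite signed measure on $J$, and let the functions $e_i$ satisfy $de_i=d\mu/v_i$. Then*
$$\inf_c\int_Jv_1^2(e_1-c)^2\ \ge\ \inf_c\int_Jv_2^2(e_2-c)^2 .$$

*Proof.* Drop the index. The infimum equals $\sup_\psi\int v^2(2\psi e-\psi^2)$, taken over bounded, compactly supported $\psi$ with $\int v^2\psi=0$. This is immediate on a compact subinterval, and follows on $J$ by exhaustion.

Write $v^2\psi=-(v\eta)'$. Then $\eta$ ranges over all compactly supported Lipschitz functions on $J$. Since $Q_v=(v'/v)^2-(v'/v)'$, integration by parts turns the supremum into
$$\sup_\eta\Big(2\int\eta\,d\mu-\int\eta'^2-\int\eta^2\,dQ_v\Big).$$
This expression is nonincreasing in $Q_v$. ∎

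Let $x=\min(s,N-s)$. For the Laplace source, $v=x$, so $Q_v$ has density $2/x^2$ plus a positive atom at $N/2$.

For the normal source, $\frac d{ds}=w\frac d{dz}$ and $\frac{dw}{dz}=\frac{zw}3$. Put $u=|z|/\sqrt3$, and let $\mathcal R(u)=e^{u^2/2}\int_u^\infty e^{-t^2/2}dt$ be the Mills ratio. Then $Q_v=w^2(1+2u^2)/3$ and $x=\sqrt3\,\mathcal R(u)/w$. Hence
$$x^2Q_v=(1+2u^2)\,\mathcal R(u)^2 .$$
Boyd's inequalities [15] state that, for $u\ge0$,
$$\frac\pi{(\pi-1)u+\sqrt{u^2+2\pi}}\le\mathcal R(u)\le\frac\pi{2u+\sqrt{(\pi-2)^2u^2+2\pi}} .$$
The square of the right denominator is at least $\pi^2u^2+2\pi\ge\frac{\pi^2}2(1+2u^2)$. By the Cauchy–Schwarz inequality, the square of the left denominator is at most
$$\frac{(\pi-1)^2u^2}{0.29}+\frac{u^2+2\pi}{0.71}\le0.9\,\pi^2(1+2u^2).$$
For the normal source, we conclude that
$$\frac{10}{9x^2}\le Q_v\le\frac2{x^2}.\tag{11}$$

**The biased cost.** Partition $(0,N)$ into two end cells of length $\frac43$ and $K-2$ cells of length $1$. Map each cell to its centroid. We apply Lemma D.2 to each cell, with $\mu$ equal to Lebesgue measure.

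For a unit cell, comparison with $v_1=1$ bounds the cost by $\frac1{12}$. For an end cell, compare with $v_1=x^{2/3}$, for which $Q_{v_1}=10/(9x^2)$. This bounds the cost by
$$\min_c\int_0^{4/3}x^{4/3}(3x^{1/3}-c)^2dx=\frac3{64}\Big(\frac43\Big)^3=\frac19 .$$
For both sources, the total cost is at most $\frac{K-2}{12}+\frac29=\frac N{12}$.

**From the normal source to the Laplace source.** Take an unbiased threshold protocol of finite cost for the normal source, and let $\sigma=s\circ\theta$. Given $h$, its error $e=\hat z-z$, as a function of $s$, satisfies $de=d\mu_h/v$, where
$$\mu_h=\sum_j\sigma'(j+h)\,\delta_{\sigma(j+h)}-ds .$$
Define a threshold protocol for the Laplace source with the same $\sigma$. Choose $r_0(h)$ so that its error has mean zero over the source for every $h$. By (11) and Lemma D.2, its cost is no larger.

By (10), its bias is the same at all inputs. The bias averages to zero over the source, so the protocol is unbiased. With Lemma D.1, it remains to prove the following lemma.

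### D.3 A certificate for the Laplace source

**Lemma D.3.** *Let $K\ge2$, $N=K+\frac23$, $L=N/2$ and $\rho(z)=Le^{-|z|}$. Every unbiased threshold protocol with $K$ thresholds has cost at least $N/12+0.003$.*

*Proof.* Let $y=\ln L\ge\ln\frac43$. Fix $h$, and let $r_+$ and $r_-$ be the outputs for the inputs $y$ and $-y$. Put $c_\pm=\pm r_\pm-y$. Unbiasedness gives $\mathbb E[c_\pm]=0$.

Call a threshold *inner* if it lies in $[-y,y)$, and *outer* otherwise. Let $k$ be the number of inner thresholds. Let $\mathcal E$ be the cost for this $h$. Let $\mathcal E_0$ be the cost after deleting the outer thresholds, so that all $z>y$ are mapped to $r_+$ and all $z<-y$ to $r_-$.

**Step 1: the outer thresholds.** Let $T(t)=\int_t^\infty\rho^3$. For $t\ge y$, we have $T(t)=\frac13e^{-3(t-y)}$, and the centroid of $(t,\infty)$ is $t+\frac13$. Let $a=y+0.09$, and for $t\ge y$ define
$$\Xi(t)=\sqrt{\tfrac16T(t)\big(1-\tfrac94T(t)\big)}+T(t)\big(a-t-\tfrac13\big).$$
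Substituting $T=\frac49\sin^2\phi$ in the first term gives
$$2\int_y^\infty\Xi=\frac8{9\sqrt6}\Big(\frac\pi6+\frac{\sqrt3}8\Big)+\frac29\Big(0.09-\frac23\Big)>0.14.\tag{12}$$

Consider a threshold $t\ge y$ between the values $a-p$ and $a-p+\Delta$, where $\Delta\ge0$, and write $T=T(t)$. Its contribution to $\mathcal E-\mathcal E_0$ is
$$\Gamma=T\Delta(\Delta-2p)+2T\Delta\big(a-t-\tfrac13\big).$$
Let $\vartheta=\frac94T\le1$. Then
$$\vartheta^2\Delta^2-2\vartheta p\Delta+[p]_+^2\ge[p-\Delta]_+^2 .$$
Indeed, for $p\ge0$ the left side is $(p-\vartheta\Delta)^2$. For $p<0$ it is nonnegative, while the right side is zero. Multiplying by $\frac49$ and rearranging,
$$T\Delta(\Delta-2p)\ge T(1-\vartheta)\Delta^2+\tfrac49\big([p-\Delta]_+^2-[p]_+^2\big).$$
By the inequality of arithmetic and geometric means,
$$\Gamma+\tfrac16\ge2\,\Xi(t)\,\Delta+\tfrac49\big([p-\Delta]_+^2-[p]_+^2\big).$$

The last terms telescope over the right outer thresholds, starting from $p=0.09-c_+$. The left side is symmetric. Define
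$$P(c)=\frac c9+\frac49[0.09-c]_+^2,\qquad\mathcal F=\mathcal E_0-P(c_+)-P(c_-).$$
Summing over all outer thresholds gives
$$\mathcal E+\frac K6\ \ge\ \mathcal F+\frac k6+\frac{c_++c_-}9+2\sum_{j\text{ outer}}\Xi(|\theta_j|)(r_{j+1}-r_j).\tag{13}$$

**Step 2: the inner thresholds.** We view $\mathcal F$ as a function of the $k+1$ ordered values $r_-,\dots,r_+$. Let $Y=y+\frac12$. We claim that they can be moved into $[-Y,Y]$ without increasing $\mathcal F$.

First, cap all values at $\max(Y,r_-)$. This leaves $r_-$ unchanged and does not increase the error on $[-y,y]$. The terms that involve the right tail are $\frac13(c_+-\frac13)^2-P(c_+)$ plus a constant, and this is increasing for $c_+\ge\frac12$.

If $r_->Y$, all values now equal some $r>Y$. Up to a constant, $\mathcal F$ is then $\frac23L^3r^2-\frac49(r+a)^2$. This is increasing for $r\ge Y$, since $a<r$ and $L\ge\frac43$. So we may move $r$ to $Y$. The symmetric operations on the left prove the claim.

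Now $c_\pm\le\frac12$, so the tail lengths in Lemma 3.2 satisfy $x_\pm\ge e^{-1/2}$ and $\Psi(x_\pm)/12<0.003$. The cost $\mathcal E_0$ is at least the cost of rounding to the nearest of the $k+1$ values. Lemma 3.2 therefore gives
$$\mathcal F+\frac k6\ge\frac N4+G(c_+)+G(c_-)-0.006,\qquad G(c)=\Lambda_+(y+c)-\frac14\int_{y+c}^\infty\rho-P(c).\tag{14}$$

**Step 3: $G(c)\ge-0.191$ for all $c\le\frac12$.** Let $c_1=-\ln\frac43$. For $c\ge c_1$, we have $y+c\ge0$, and so
$$G(c)=\tfrac2{27}e^{-3c}-\tfrac14e^{-c}-P(c).$$
Direct evaluation gives
$$G(c_1)=-0.1891\ldots,\qquad G'(c_1)=0.0311\ldots,\qquad G(\tfrac12)=-0.1906\ldots$$

On $[c_1,0.09]$, the derivative $G'$ is concave and starts positive. On $[0.09,\frac12]$ it is negative, since $\frac14t-\frac29t^3<\frac19$ for all $t\ge0$. So the minimum of $G$ on $[c_1,\frac12]$ is at an endpoint.

The function $G$ is continuously differentiable. For almost every $c\le c_1$,
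$$G''(c)=2T(y+c)+\tfrac14\rho'(y+c)-\tfrac89 .$$
If $y+c>0$, this is $\frac23e^{-3c}-\frac14e^{-c}-\frac89>0.35$. If $y+c<0$, it is at least $\frac23L^3-\frac89>0.35$. Hence, for $c\le c_1$,
$$G(c)\ge G(c_1)-G'(c_1)^2/0.7>-0.191 .$$

**Step 4: averaging.** By (14) and Step 3, $\mathcal F+k/6\ge N/4-0.388$. Take expectations in (13), and use $\mathbb E[c_\pm]=0$, (10) and (12). We obtain
$$\mathbb E[\mathcal E]\ge\frac N4-\frac K6-0.388+0.28=\frac N{12}+\frac19-0.108>\frac N{12}+0.003 .$$
This proves the lemma and completes the proof of Theorem 3.5. ∎

## E Performance with the Randomized Hadamard Transform

In this appendix, we prove Theorem 3.6. Here $s_0=N/2$ and $w=w_0e^{z^2/6}$.

Since $\frac d{ds}=w\frac d{dz}$, induction shows that the $k$'th derivative of $w$ in $s$ is $w^{k+1}$ times a polynomial in $z$ with nonnegative coefficients. In particular, $w^{(4)}\ge0$ for $s\ge s_0$. The odd derivatives vanish at $s_0$, and $w''(s_0)=w_0^3/3$, which we denote by $w_2$.

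The term added to $r$ is $\frac{w_2}6B_3(\{u-s_0\})$. It is periodic with mean zero, so the protocol remains unbiased.

For the original decoder and $t=s-s_0\ge0$, integrating (5) by parts twice gives
$$(w^2-12V)'(s)=w(s)\Big(w_2\,(\beta^2)'(t)+\int_0^t\beta(x)^2\,w^{(4)}(s-x)\,dx\Big).$$
By the first equality in (4), the added term changes $12V'$ by $4ww_2B_3(\{t\})=ww_2(\beta^2)'(t)$. This cancels the first summand. The variance $V^\star$ of the new decoder thus satisfies $(w^2-12V^\star)'\ge0$ for $s\ge s_0$.

At the center,
$$V^\star(s_0)=\int_0^1\Big(w_0\big(t-\tfrac12\big)+\frac{w_2}6B_3(t)\Big)^2dt=\frac{w_0^2}{12}-\frac{w_0w_2}{360}+\frac{w_2^2}{30240}\le\frac{w_0^2}{12},$$
because $w_2/w_0\le2\pi<84$. By symmetry, $V^\star\le w^2/12=\pi e^{z^2/3}/(2N^2)$ everywhere. This is the first claim.

A transformed and scaled coordinate has the form $S=\sum_ia_i\epsilon_i$, with independent random signs $\epsilon_i$ and $\sum_ia_i^2=1$. Hence $\mathbb E[e^{tS}]\le e^{t^2/2}$. As in [5, 11], with an independent $Z\sim\mathcal N(0,1)$,
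$$\mathbb E\big[e^{S^2/3}\big]=\mathbb E\big[e^{\sqrt{2/3}\,ZS}\big]\le\mathbb E\big[e^{Z^2/3}\big]=\sqrt3 .$$
The transform is orthogonal, so the expected squared error of client $c$ is at most $\frac{\sqrt3\pi}{2N^2}\|\overline x_c\|_2^2$. Given the transform, the clients' errors are independent and have mean zero. Averaging over the clients gives the stated NMSE. ∎
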